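# WHY DOES JSR STABILITY CONTROL DOUBLE Q-LEARNING? A SHORT PROOF AND A SHARPER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double Q-learning counters overestimation by letting one table choose an action and another evaluate it. A recent theorem bounds its constant step-size error whenever an associated switching family has joint spectral radius (JSR) below one. The existing proof builds a Lyapunov norm, splits the error into four processes, and solves a covariance recursion. We give a self-contained proof that uses a binomial expansion, one auxiliary sequence, and a scalar recursion instead. The theorem is recovered with its original hypotheses and constants. The shorter argument also removes one of the two transient terms and lowers the noise floor by a factor of at least $2|\mathcal S||\mathcal A|$.

## 1 INTRODUCTION

Double Q-learning (van Hasselt, 2010) is a standard remedy for the maximization bias of Q-learning. Its two tables are coupled through their greedy policies, which complicates finite-time analysis. Anonymous (2026) writes the joint error of the tables as a switched linear system with martingale noise. The main result of that work, its Theorem 2, states that JSR stability at one step-size $\bar\alpha$ gives geometric convergence to an $O(\sqrt\alpha)$ noise floor at every step-size $\alpha\le\bar\alpha$.

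Any proof must deal with two obstacles. The constants have to be uniform in $\alpha$. In addition, later modes depend on earlier noise, so unrolling the recursion does not produce a sum of martingale differences. The original proof meets the first obstacle with a Lyapunov norm. It meets the second with a reference system that runs a fixed matrix from the convex hull of the family, and which needs a matrix-valued analysis of its own.

Our observation is that all modes share the same diagonal term, and that the JSR hypothesis forces this term to contract at least as fast as the family. Filtering the noise through this term alone reduces the probabilistic work to one scalar inequality.

The contributions are as follows. First, we obtain constants uniform in $\alpha$ from the binomial theorem, without constructing a norm. Second, we replace the four-process decomposition by a single diagonal filter. Finally, we show that the resulting bound improves the original one term by term.

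## 2 RELATED WORKS

Finite-time guarantees for double Q-learning were first given by Xiong et al. (2020) and Zhao et al. (2021). The closest work is Anonymous (2026), to which the theorem, the switching family, and the representation in Lemma 1 are due. Its reference-system argument follows Lee (2026). So does its linearization of the maximum, which Lee credits to Goyal & Grand-Clément (2023). We reprove the representation and the noise estimate in compact form and claim no novelty for them.

Subtracting an averaged noise sequence is a classical device (Tsitsiklis, 1994). It is used by Wainwright (2019) for monotone operators, by Qu & Wierman (2020) with diagonal weights for sup-norm contractions, and by Bravo & Cominetti (2024) for nonexpansive maps. Recently, Chandak (2026) used it for an elementary treatment of contractions in arbitrary norms. These analyses start from a norm in which the drift is contractive or nonexpansive. Here such a norm would first have to be built from the JSR and compared with the sup norm. We borrow the device but apply it directly to matrix products.

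It is also known that stability of a family $\{I+\alpha G\}$ persists when $\alpha$ decreases; see, for example, Protasov & Jungers (2014). Anonymous (2026) derives a quantitative version through a Lyapunov norm, following Lee & Lim (2026). Our derivation adapts the product expansion that proves convex-hull invariance of the JSR (Jungers, 2009).

## 3 PRELIMINARIES

### 3.1 Notation and joint spectral radius

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Convex hulls are written $\mathrm{co}$, and an empty product equals $I$. The JSR of a finite family $\mathcal H$ is

$$\rho(\mathcal H):=\lim_{\ell\to\infty}\ \max_{H_1,\dots,H_\ell\in\mathcal H}\|H_\ell\cdots H_1\|_\infty^{1/\ell}.$$

### 3.2 Discounted Markov decision processes

Fix finite state and action sets $\mathcal S,\mathcal A$, a transition matrix $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$, and a discount factor $\gamma\in(0,1)$. The rewards $r(s,a,s')$ have mean vector $R\in\mathbb R^{|\mathcal S||\mathcal A|}$ and largest absolute value $R_{\max}$.

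Let $\Theta$ be the set of deterministic policies. For $\pi\in\Theta$, define the matrix $\Pi^\pi$ by $(\Pi^\pi Q)(s)=Q(s,\pi(s))$, so that $P\Pi^\pi$ is row-stochastic. Write $V_Q(s):=\max_aQ(s,a)$, and let $\pi_Q$ be greedy for $Q$ under a fixed tie-breaking rule. The optimal table satisfies $Q^*=R+\gamma PV^*$, where $V^*:=V_{Q^*}$.

### 3.3 Assumption and definitions

We work in the setting of Anonymous (2026).

**Assumption 1.** *At each time $k$, independently of the past, we draw $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$. An independent index $J_k\in\{1,2\}$ equals $i$ with probability $p_i$. All $d(s,a)$ and $p_i$ are positive. The step-size $\alpha\in(0,1)$ is constant, and $P,r,\gamma,d,p_1,p_2$ do not depend on it.*

Fix initial tables $Q_0^1,Q_0^2$, and let $\mathcal F_k$ be generated by the draws before time $k$. Put $D:=\operatorname{diag}(d)$, $d_{\max}:=\max_{s,a}d(s,a)$, $p_{\max}:=\max\{p_1,p_2\}$, and

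$$B_0:=\max\Big\{\|Q_0^1\|_\infty,\|Q_0^2\|_\infty,\frac{R_{\max}}{1-\gamma}\Big\},\qquad W_{\max}:=\big(R_{\max}+(1+\gamma)B_0\big)^2 .$$

## 4 DOUBLE Q-LEARNING

With $i=J_k$ and $j=3-i$, step $k$ changes a single entry:

$$Q^i_{k+1}(s_k,a_k)=(1-\alpha)Q^i_k(s_k,a_k)+\alpha\Big(r(s_k,a_k,s_k')+\gamma Q^j_k\big(s_k',\pi_{Q^i_k}(s_k')\big)\Big).\tag{1}$$

Let $e_k^i:=Q_k^i-Q^*$, and stack $e_k^1,e_k^2$ into $x_k$. The quantity to be bounded is

$$\|x_k\|_\infty=\max\{\|Q_k^1-Q^*\|_\infty,\|Q_k^2-Q^*\|_\infty\}.$$

### 4.1 Augmented switching family

For $\theta=(\pi_1,\nu_1,\pi_2,\nu_2)\in\Theta^4$, set

$$\Lambda:=\begin{bmatrix}p_1D&0\\0&p_2D\end{bmatrix},\qquad C_\theta:=\gamma\Lambda\begin{bmatrix}P(\Pi^{\nu_1}-\Pi^{\pi_1})&P\Pi^{\pi_1}\\P\Pi^{\pi_2}&P(\Pi^{\nu_2}-\Pi^{\pi_2})\end{bmatrix}.$$

The family $\mathcal H_\alpha$ of Anonymous (2026) consists of the modes

$$H_\theta(\alpha):=I-\alpha\Lambda+\alpha C_\theta .$$

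Each block row of the bracketed matrix in $C_\theta$ contains three row-stochastic matrices. Hence

$$\|C\|_\infty\le L:=3\gamma p_{\max}d_{\max}\qquad\text{for all }C\in\mathrm{co}\{C_\theta\}.\tag{2}$$

### 4.2 Switching representation

The first lemma connects the algorithm to this family.

**Lemma 1.** *Under Assumption 1, on every sample path there are $C_k\in\mathrm{co}\{C_\theta\}$ such that*

$$x_{k+1}=H_kx_k+\alpha w_k,\qquad H_k:=I-\alpha\Lambda+\alpha C_k\in\mathrm{co}(\mathcal H_\alpha).\tag{3}$$

*Here $w_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[w_k\mid\mathcal F_k]=0$, and $\mathbb E\|w_k\|_2^2\le W_{\max}$.*

See Appendix A.1 for the proof.

## 5 CONSEQUENCES OF JSR STABILITY

We first name the constants that enter the bound.

**Definition 1.** *A decay pair at $\bar\alpha>0$ is a pair $(c,K)$ with $0<c<1/\bar\alpha$ and $K<\infty$ such that*

$$\|H_\ell\cdots H_1\|_\infty\le K(1-c\bar\alpha)^\ell\qquad\text{for all }\ell\ge0\text{ and }H_1,\dots,H_\ell\in\mathcal H_{\bar\alpha}.\tag{4}$$

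Such a pair exists whenever $\rho(\mathcal H_{\bar\alpha})<1$. Choose $c$ with $\rho(\mathcal H_{\bar\alpha})<1-c\bar\alpha<1$. By the definition of the JSR, (4) holds with $K=1$ for all large $\ell$, and increasing $K$ covers the finitely many remaining products. Taking $\ell=0$ shows that every decay pair has $K\ge1$.

The constants in Theorem 2 of Anonymous (2026) form a decay pair, because (4) is the case $\alpha=\bar\alpha$ of the product bound that specifies them. We treat an arbitrary decay pair, so those constants are included.

The same pair serves at every smaller step-size. The reason is that a step of size $\alpha$ is an average of a step of size $\bar\alpha$ and no step at all.

**Lemma 2.** *Let $(c,K)$ be a decay pair at $\bar\alpha$, and let $0<\alpha\le\bar\alpha$. Any product of $\ell\ge0$ matrices from $\mathrm{co}(\mathcal H_\alpha)$ has $\infty$-norm at most $K(1-c\alpha)^\ell$.*

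Although the modes are signed in general, some of them are nonnegative. Testing Lemma 2 on one of these controls the common diagonal term, with no factor $K$.

**Lemma 3.** *If in addition $\alpha<1$, every diagonal entry of $I-\alpha\Lambda$ lies in $[0,1-c\alpha]$.*

See Appendices A.2 and A.3 for the proofs.

## 6 FINITE-TIME BOUND VIA A DIAGONAL FILTER

The only auxiliary sequence in our argument is

$$y_{k+1}=(I-\alpha\Lambda)y_k+\alpha w_k,\qquad y_0=0.\tag{5}$$

Subtracting (5) from (3) gives

$$x_{k+1}-y_{k+1}=H_k(x_k-y_k)+\alpha C_ky_k.\tag{6}$$

Lemma 3 keeps $y_k$ small, and Lemma 2 then controls $x_k-y_k$ path by path. This leads to the main result.

**Theorem 1.** *Let Assumption 1 hold, suppose that $\rho(\mathcal H_{\bar\alpha})<1$, and let $(c,K)$ be any decay pair at $\bar\alpha$. If $\alpha\le\bar\alpha$, then for all $k\ge0$,*

$$\mathbb E\|x_k\|_\infty\le K(1-c\alpha)^k\|x_0\|_\infty+\Big(1+\frac{3\gamma p_{\max}d_{\max}K}{c}\Big)\sqrt{\frac{\alpha W_{\max}}{c}}.\tag{7}$$

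See Appendix A.4 for the proof. The original statement is an immediate consequence.

**Corollary 1** (Theorem 2 of Anonymous, 2026). *Under the same hypotheses, put $\beta_\alpha:=1-c\alpha/2$. For all $k\ge0$,*

$$\begin{aligned}\mathbb E\|x_k\|_\infty\le{}&K\beta_\alpha^k\|x_0\|_\infty+6\gamma p_{\max}d_{\max}\alpha K^2k\beta_\alpha^{k-1}\|x_0\|_\infty\\&+2|\mathcal S||\mathcal A|K\Big(1+\frac{6\gamma p_{\max}d_{\max}K}{c}\Big)\sqrt{\frac{\alpha W_{\max}}{c}}.\end{aligned}\tag{8}$$

*The last term is $O(\sqrt\alpha)$ and bounds $\limsup_{k\to\infty}\mathbb E\|x_k\|_\infty$. Both bounds also apply to $\mathbb E\|\bar Q_k-Q^*\|_\infty$, where $\bar Q_k:=(Q_k^1+Q_k^2)/2$.*

Appendix A.5 compares (7) with (8).

**Remark 1.** The choice of filter accounts for the gain. A general matrix in $\mathrm{co}(\mathcal H_\alpha)$ need not contract the Euclidean norm. Filtering through one leads to the covariance recursion of the original proof, and to the norm conversions that cost $2|\mathcal S||\mathcal A|K$. A scalar filter $(1-\alpha\tau)I$ avoids these steps but replaces $C_k$ in (6) by $C_k+\tau I-\Lambda$, which loses the factor $\gamma$ in (8). The diagonal filter has neither drawback. Starting it at zero, rather than at $x_0$, removes the term $k\beta_\alpha^{k-1}$.

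## 7 CONCLUSION

The JSR-based error bound for constant step-size double Q-learning follows from a binomial expansion and one diagonal filter. No Lyapunov function or covariance matrix is needed, and the resulting estimate has a single transient term and no explicit dimension factor. As in the original theorem, JSR stability is a hypothesis. Anonymous (2026) shows that it can fail.

## AI USE STATEMENT

An AI system produced the proofs and the text of this paper.

## REPRODUCIBILITY STATEMENT

The results are theoretical. Appendix A proves all of them without invoking any result from the cited papers.

## A PROOFS

### A.1 Proof of Lemma 1

**Lemma 1 (restated).** The error obeys (3), with martingale differences $w_k$ satisfying $\mathbb E\|w_k\|_2^2\le W_{\max}$.

*Proof.* Let $z_k:=(x_{k+1}-x_k)/\alpha$ and $w_k:=z_k-\mathbb E[z_k\mid\mathcal F_k]$. Since $R_{\max}+\gamma B_0\le B_0$, the convex combination (1) keeps all table entries in $[-B_0,B_0]$. Thus $z_k$ has at most one nonzero entry, of magnitude at most $R_{\max}+(1+\gamma)B_0$. It follows that $\mathbb E\|w_k\|_2^2\le\mathbb E\|z_k\|_2^2\le W_{\max}$.

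To compute the drift, suppress the index $k$ on the tables and their errors, and write $\pi_i:=\pi_{Q^i}$ and $j:=3-i$. For each state $s$,

$$\min_ae^i(s,a)\le V_{Q^i}(s)-V^*(s)\le\max_ae^i(s,a).$$

These inequalities place $V_{Q^i}-V^*$ in a box whose vertices all have the form $\Pi^\nu e^i$ with $\nu\in\Theta$. Hence $V_{Q^i}-V^*=M_ie^i$ for some $M_i\in\mathrm{co}\{\Pi^\nu:\nu\in\Theta\}$. Using $R=Q^*-\gamma PV^*$ and $\Pi^{\pi_i}Q^i=V_{Q^i}$, block $i$ of $\mathbb E[z_k\mid\mathcal F_k]$ equals

$$\begin{aligned}p_iD\big(R+\gamma P\Pi^{\pi_i}Q^j-Q^i\big)&=-p_iDe^i+\gamma p_iDP\big(V_{Q^i}-V^*+\Pi^{\pi_i}(e^j-e^i)\big)\\&=-p_iDe^i+\gamma p_iDP\big((M_i-\Pi^{\pi_i})e^i+\Pi^{\pi_i}e^j\big).\end{aligned}$$

So $\mathbb E[z_k\mid\mathcal F_k]=(-\Lambda+C_k)x_k$, where $C_k$ is $C_\theta$ with $(M_1,M_2)$ in place of $(\Pi^{\nu_1},\Pi^{\nu_2})$. Because $C_\theta$ is affine in that pair, $C_k\in\mathrm{co}\{C_\theta\}$. ∎

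### A.2 Proof of Lemma 2

**Lemma 2 (restated).** For $0<\alpha\le\bar\alpha$, products of $\ell$ matrices from $\mathrm{co}(\mathcal H_\alpha)$ have $\infty$-norm at most $K(1-c\alpha)^\ell$.

*Proof.* With $t:=\alpha/\bar\alpha\in(0,1]$, we have $H_\theta(\alpha)=(1-t)I+tH_\theta(\bar\alpha)$. Each factor is therefore a convex combination that puts weight $1-t$ on $I$ and total weight $t$ on members of $\mathcal H_{\bar\alpha}$. Multiply out. The terms that choose $\mathcal H_{\bar\alpha}$ in exactly $m$ factors have total weight $\binom\ell mt^m(1-t)^{\ell-m}$. By (4), the norm of the product is at most

$$\sum_{m=0}^\ell\binom\ell mt^m(1-t)^{\ell-m}K(1-c\bar\alpha)^m=K(1-tc\bar\alpha)^\ell=K(1-c\alpha)^\ell.\qquad∎$$

### A.3 Proof of Lemma 3

**Lemma 3 (restated).** For $0<\alpha\le\bar\alpha$ with $\alpha<1$, each diagonal entry $\delta$ of $I-\alpha\Lambda$ lies in $[0,1-c\alpha]$.

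*Proof.* We have $\delta\ge0$ because $\alpha p_id(s,a)<1$. For $\theta=(\pi,\pi,\pi,\pi)$ the policy differences in $C_\theta$ vanish, so $H_\theta(\alpha)\ge I-\alpha\Lambda\ge0$ entrywise. Lemma 2 then gives $\delta^\ell\le\|H_\theta(\alpha)^\ell\|_\infty\le K(1-c\alpha)^\ell$. Take $\ell$-th roots and let $\ell\to\infty$. ∎

### A.4 Proof of Theorem 1

**Theorem 1 (restated).** Under Assumption 1, inequality (7) holds for every decay pair at $\bar\alpha\ge\alpha$ and every $k\ge0$.

*Proof.* Since $y_k$ is $\mathcal F_k$-measurable and $\mathbb E[w_k\mid\mathcal F_k]=0$, the two terms on the right of (5) are orthogonal in $L^2$. Lemmas 1 and 3, together with $(1-c\alpha)^2\le1-c\alpha$, give

$$\mathbb E\|y_{k+1}\|_2^2\le(1-c\alpha)\,\mathbb E\|y_k\|_2^2+\alpha^2W_{\max}.$$

By induction from $y_0=0$, we get $\mathbb E\|y_k\|_2^2\le\alpha W_{\max}/c$, and hence

$$\mathbb E\|y_k\|_\infty\le\sqrt{\alpha W_{\max}/c}\qquad\text{for all }k\ge0.\tag{9}$$

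Unrolling (6) yields

$$x_k=H_{k-1}\cdots H_0\,x_0+y_k+\alpha\sum_{m=0}^{k-1}H_{k-1}\cdots H_{m+1}\,C_my_m .$$

By Lemma 2 and (2), on every sample path,

$$\|x_k\|_\infty\le K(1-c\alpha)^k\|x_0\|_\infty+\|y_k\|_\infty+\alpha KL\sum_{m=0}^{k-1}(1-c\alpha)^{k-1-m}\|y_m\|_\infty .$$

The random matrices no longer appear, so their dependence on the noise plays no role. Take expectations, apply (9), and use $\alpha\sum_{m\ge0}(1-c\alpha)^m=1/c$. This gives (7). ∎

### A.5 Proof of Corollary 1

**Corollary 1 (restated).** Inequality (8) and its limiting form hold for $x_k$ and for $\bar Q_k-Q^*$.

*Proof.* Since $0<1-c\alpha\le\beta_\alpha$ and $K\ge1$, the two terms of (7) are at most the first and last terms of (8), respectively. The middle term of (8) is nonnegative. Letting $k\to\infty$ in (7) gives the limiting bound, which is $O(\sqrt\alpha)$ because $c$, $K$ and $W_{\max}$ do not depend on $\alpha$. Finally, $\|\bar Q_k-Q^*\|_\infty=\tfrac12\|e_k^1+e_k^2\|_\infty\le\|x_k\|_\infty$. ∎
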